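\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\eq}{\triangleq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On a Kneser Graph Approach to Four-Stage\\ Group Testing for Two Defects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing one has to identify the defective elements of
$[t]=\{1,\ldots,t\}$ by asking whether chosen subsets contain a defect.
D'yachkov, Vorobyev, Polyanskii and Shchukin constructed an explicit strategy
that finds up to $2$ defects in $4$ stages with $2\log_2t\,(1+o(1))$ tests in
the worst case. We give a shorter proof of their theorem, which needs no
concatenated code, no random coding and no optimization. The elements are
labelled by arbitrary distinct sets of equal size, and the two defects are
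separated by the classical colouring of the Kneser graph. The resulting
explicit $4$-stage strategy uses at most $2\log_2t+O(\log\log t)$ tests.
\end{abstract}

\section{Introduction}

Suppose that at most $s$ elements of the set $[t]=\{1,\ldots,t\}$ are
defective. A \emph{test} is applied to a subset of $[t]$, called a pool, and
is positive exactly when the pool contains a defect. The aim of group testing
is to determine the set of defects, without error, by as few tests as possible.

A \emph{$p$-stage} strategy performs its tests in $p$ batches, and the pools of
a batch may depend only on the outcomes of earlier batches. The case $p=1$ is
called \emph{non-adaptive}, and the case of unrestricted $p$ is called
\emph{adaptive}. This note deals with $s=2$ and with the number of tests in the
worst case.

\subsection{Previous results}

A general account of the subject can be found in \cite{DH}. Different pairs of
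defects must give different sequences of outcomes, so any strategy for $s=2$
needs at least $\log_2\binom t2=2\log_2t-O(1)$ tests. The constant $2$ cannot
be attained in one stage \cite{CS}. For two stages, an explicit strategy with
about $2.5\log_2t$ tests is known, see \cite{DS,DSW}.

In 2016, D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{ACCT} attained the
constant $2$ by an explicit $4$-stage strategy. The calculation is carried out
in \cite{ISIT}. Their first stage leaves a graph of suspicious pairs, the second
separates the defects by means of a colouring of this graph, and the last two
find the defects one after the other. To obtain a colouring with few colours,
they concatenate a $q$-ary outer code with a constant weight inner code. Every
layer of this code has its own outcome weight. The analysis reduces to the case
of equal weights, lets the number of layers and then $q$ tend to infinity, and
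treats the resulting minimax problem for an entropy expression by
differentiation.

Later Vorobyev showed that the constant $2$ is attained with two stages
\cite{V19}, and gave a different argument for three stages \cite{V20}. These
strategies have fewer stages but are not explicit. Both proofs take a random
code, bound the degrees and the matchings in all graphs of suspicious pairs,
and conclude by the same entropy maximization.

\subsection{Summary of the results}

We prove the theorem of \cite{ACCT} in the following form, which also specifies
the remainder term.

\begin{theorem}
For every $t\ge2$ there is an explicit deterministic $4$-stage strategy that
identifies any set of at most $2$ defects in $[t]$. As $t\to\infty$, it uses at
most
$$
2\log_2t+O(\log\log t)=2\log_2t\,(1+o(1))
$$
tests in the worst case.
\end{theorem}

The roles of the four stages and the relative weight $1-1/\sqrt2$ are taken
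from \cite{ACCT,ISIT}. The new observation is that the first-stage code does not
have to be designed at all. For \emph{any} distinct words of length $N$ and
equal weight, the suspicious pairs lie in a Kneser graph. Kneser's colouring
\cite{K} of this graph has at most $N$ colours, so the standard device of
testing digits (see, e.g., \cite{EGH}) separates the defects with $O(\log N)$
tests. This removes the outer code, the layers and the double limit.

The maximization is replaced by one identity, which bounds the number of
suspicious pairs for all outcomes at once. The identity is a counting form of
the familiar comparison between constant weight words and words with
independent symbols. Vorobyev used that comparison for three defects
\cite[proof of Lemma~7]{V20}.

Section~\ref{Pre} recalls two standard facts, and Section~\ref{Kne} gives the
colouring and the identity. In Section~\ref{Search} we describe the strategy
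and count its tests.

\section{Preliminaries}\label{Pre}

The symbol $\eq$ stands for equality by definition, and a \emph{$k$-set} is a
set with $k$ elements. The cost of a strategy is the total number of tests in
all stages, maximized over all sets of at most $2$ defects.

Let $h(w)\eq-w\log_2w-(1-w)\log_2(1-w)$. For fixed $0<w<1$, Stirling's formula
gives
\begin{equation}\label{stirling}
\log_2\binom{n}{\lfloor wn\rfloor}=nh(w)+O(\log n),\qquad n\ge2.
\end{equation}

If a set of at most $m$ elements is known to contain exactly one defect, then
this defect can be found in one stage with $\lceil\log_2m\rceil$ tests. Indeed,
give the elements distinct binary words of length $\lceil\log_2m\rceil$, and let
the $i$-th pool consist of the elements whose $i$-th digit is $1$. The outcomes
spell the word of the defect. We call this procedure \emph{binary search}.

\section{Kneser graph of suspicious pairs}\label{Kne}

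Let $U$ be a set of positive integers with $k<|U|\le2k$. Denote by $G(U)$ the
graph whose vertices are the $k$-subsets of $U$, two of them being adjacent if
their union is $U$. Passing to complements in $U$ turns adjacency into
disjointness, so $G(U)$ is a Kneser graph. It has no loops, since $|U|>k$. Let
$m$ be the number of its vertices. By symmetry, all of them have the same
degree~$d$.

\begin{lemma}
{\rm(a)} Adjacent vertices of $G(U)$ get different colours under the colouring
$c(A)\eq\min(U\setminus A)$.

{\rm(b)} We have $md\le(1+\sqrt2)^{2k}$.
\end{lemma}

\begin{proof}
(a) If $A\cup B=U$, then the nonempty sets $U\setminus A$ and $U\setminus B$
are disjoint, so their least elements differ.

(b) Put $z\eq\sqrt2-1$, so that $2z+z^2=1$ and $1/z=1+\sqrt2$. An ordered pair
$(A,B)$ of sets of arbitrary sizes with $A\cup B=U$ is specified by placing
each point of $U$ in $A$ only, in $B$ only, or in both. Hence
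$$
\sum_{(A,B):\;A\cup B=U}z^{|A|+|B|}=(z+z+z^2)^{|U|}=1.
$$
The $md$ ordered pairs of adjacent vertices contribute $z^{2k}$ each, so
$md\,z^{2k}\le1$.
\end{proof}

\section{Asymptotically optimal searching of 2 defects}\label{Search}

We now prove the theorem. Put $w\eq1-1/\sqrt2$. Let $N$ be the least positive
integer with $\binom{N}{\lfloor wN\rfloor}\ge t$, and let
$k\eq\lfloor wN\rfloor$. Since $t\ge2$, we have $k\ge1$ and $N\ge4$. Identify
the $t$ elements with any $t$ distinct $k$-subsets of $[N]$, say the first $t$
in lexicographic order. The remaining $k$-subsets are regarded as non-defective
dummies. Leaving them out of the pools changes no outcome.

\medskip\noindent\textbf{First stage:}
For every $i\in[N]$, test the pool of all $k$-sets containing $i$. The indices
of the positive tests form a set $U$, which is the union of the defects. If
$U=\varnothing$, there is no defect. If $|U|=k$, the only defect is $U$ itself.
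In these cases we stop. Otherwise there are two defects, and they are adjacent
vertices of $G(U)$.

\medskip\noindent\textbf{Second stage:}
For every vertex $A$ of $G(U)$, write $c(A)-1$ with $\lceil\log_2N\rceil$
binary digits. Each digit position splits the vertices into two pools,
according to the value of the digit. Test all these $2\lceil\log_2N\rceil$
pools. By part (a) of the lemma the defects have different colours, so at some
position both pools are positive. Take the first such position. Its two pools
are disjoint, so each of them contains exactly one defect.

\medskip\noindent\textbf{Third stage:}
Apply binary search to the one of these two pools that has digit $0$. This
finds a defect $A$ with at most $\lceil\log_2m\rceil$ tests.

\medskip\noindent\textbf{Fourth stage:}
The $d$ neighbours of $A$ in $G(U)$ include the other defect and do not include
$A$. Binary search among them finds the other defect with
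$\lceil\log_2d\rceil$ tests.

\medskip\noindent\textbf{Number of tests:}
By part (b) of the lemma, whatever the set $U$ is, the total number of tests is
at most
\begin{equation}\label{total}
N+2\lceil\log_2N\rceil+\lceil\log_2m\rceil+\lceil\log_2d\rceil
\le N+2k\log_2(1+\sqrt2)+2\log_2N+4.
\end{equation}
For our value of $w$,
$$
h(w)=-\log_2(1-w)+w\log_2\frac{1-w}{w}=\frac12+w\log_2(1+\sqrt2).
$$
Since $k\le wN$, the right-hand side of \eqref{total} is therefore at most
$2Nh(w)+O(\log N)$. By the minimality of $N$, formula \eqref{stirling} with
$n=N-1$ gives $Nh(w)\le\log_2t+O(\log N)$. In particular, $N=O(\log t)$, and
the strategy uses at most
$$
2\log_2t+O(\log\log t)
$$
tests. The theorem is proved. \qed

\medskip\noindent\textbf{Remark.}
The strategy is also explicit in the algorithmic sense. The vertices of $G(U)$
are the $k$-subsets of $U$, and the neighbours of $A$ are the sets
$(U\setminus A)\cup C$, where $C$ is a $(2k-|U|)$-subset of $A$. So in both
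binary searches the words can be taken to be lexicographic ranks of subsets of
a fixed size. One can pass between such a subset and its rank in time
polynomial in $N$ \cite{C}. Hence, given the outcomes obtained so far,
membership of an element in a pool and the final answer are computable in time
polynomial in $\log t$.

\end{document}
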